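# Complexity and Tight Approximation of the Donor-Recipient Bi-level Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Donor-Recipient Bi-level Knapsack Problem (DR-BKP), a donor spends a budget $B_d$ on continuous cost subsidies. A recipient then solves a knapsack problem over the subsidised projects and a divisible external project. Ghatkar, Arulselvan and Morton proved that the problem is NP-hard and co-NP-hard, conjectured that it is $\Sigma_2^p$-hard, and asked whether it has a pseudo-polynomial algorithm. We show that its decision version is $\Sigma_2^p$-complete, and NP-complete under unary encoding. Both statements hold even if the donor values only two projects and $B_d=2$.

We also determine its approximability. If the donor values $m\ge 2$ projects, ratio $m$ is attainable in pseudo-polynomial time, and in polynomial time with an NP oracle. A smaller ratio would imply, respectively, P = NP or a collapse of the polynomial hierarchy. With no external project and $B_d\ge2$, the threshold is exactly $\min\{m,B_d\}$. Finally, we give an exact single-exponential algorithm that needs neither a numerical tolerance nor the earlier assumption on the external project's cost, and that allows non-decreasing concave piecewise linear external profits.

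*Keywords:* Bi-level optimization, Bi-level knapsack problems, Polynomial hierarchy, Approximation algorithms

## 1. Introduction

An optimistic bi-level program has the form

$$\max\Big\{F(y,x):\ y\in Y,\ \ x\in\arg\max\{f(y,x'):x'\in X(y)\}\Big\}.\tag{1}$$

The leader commits to $y$, and the follower replies with an optimal solution of a problem that depends on $y$. Ties are resolved in the leader's favour. We study a case in which the follower's problem is a knapsack problem and the leader lowers the item costs by continuous amounts.

**Motivation:** Morton *et al.* [1] proposed such a model for healthcare aid. A donor agency pays part of the cost of some projects, and the recipient country decides which projects to carry out. The country can also spend its money outside healthcare, which brings the donor no benefit. Ghatkar *et al.* [2] named this model the Donor-Recipient Bi-level Knapsack Problem (DR-BKP) and solved it by repeated calls to a mixed integer programming solver. We ask what can be guaranteed with polynomially many such calls, and what can be guaranteed when all the numbers are small.

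### 1.1. Contribution:

Three theorems are proved in [2]. The problem is NP-hard, it is co-NP-hard, and an enumeration scheme terminates at an optimum. The last result assumes that the external project costs at least the recipient's budget, and it uses a small threshold tied to the solver's numerical tolerance. We strengthen all three. Let $n$ be the number of projects and $m$ the number with positive donor profit.

1. The decision problem is $\Sigma_2^p$-complete, and NP-complete under unary encoding (Theorem 1 and Corollary 1). This holds with $m=B_d=2$ and with recipient profit equal to cost for all projects but one. It proves the conjecture of [2] and excludes a pseudo-polynomial algorithm unless P = NP.
2. With a linear external project, both completeness results hold even if the two players have identical project profits and $B_d=1$ (Theorem 2).
3. The problem can be solved exactly in time $2^nV^2$ times a polynomial in the input length (Theorem 3). Here $V\le 2^n$ is the number of distinct subset sums of the recipient's profits. No cost assumption or tolerance is needed, and the external profit may be any non-decreasing concave piecewise linear function. Under the Exponential Time Hypothesis (ETH), $2^n$ cannot be replaced by $2^{o(n)}$.
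4. For $m\ge2$, the best ratio attainable in pseudo-polynomial time is $m$, unless P = NP. The same holds for polynomial time with an NP oracle, unless the polynomial hierarchy collapses. With no external project and $B_d\ge2$, the best ratio is $\min\{m,B_d\}$ (Theorem 4 and Corollary 2). The lower bounds persist if the algorithm may exceed the donor's budget by any constant factor.

The restrictions in the first item are sharp. With no external project, each of the cases $m\le1$, $B_d\le1$, and profit equal to cost for *all* projects can be solved exactly in both models of computation (Theorem 4).

### 1.2. Previous work

Jeroslow [3] related multi-level programming to the polynomial hierarchy, and Sugishita and Carvalho [4] recently proved $\Sigma_2^p$-completeness for general bi-level integer linear programs. Continuous leader variables above a discrete follower can produce feasible sets that are not closed (see Köppe *et al.* [5]). The algorithms of [2] adapt those of Lozano and Smith [6] and Xu and Wang [7] to this situation. The model is also the subject of Ghatkar's thesis [8]. To our knowledge, the two complexity questions of [2] have remained open.

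Grüne *et al.* proved $\Sigma_2^p$-completeness for Stackelberg pricing [9] and for partial inverse problems [10], in both cases including knapsack followers. In those problems the leader changes the follower's objective over a fixed feasible set. In DR-BKP without an external project, she changes only the feasible set. The boundary of hardness is also different: one required element suffices in [10], whereas DR-BKP with $m=1$ can be solved with an NP oracle.

**Bi-level Knapsack Problems:**

The closest work in technique is that of Caprara *et al.* [11]. They proved three other bi-level knapsack problems $\Sigma_2^p$-complete. Under unary encoding, two of these become polynomial, while the interdiction variant is NP-complete. Related $\Sigma_2^p$-complete problems, in which a leader removes items to destroy all solutions of a subset sum or knapsack instance, were given by Elkind *et al.* [12], Boggio Tomasaz *et al.* [13], and Grüne and Wulf [14]. Pferschy *et al.* [15] let a leader change item weights against a greedy follower and obtained pseudo-polynomial algorithms.

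Our intermediate problem in Lemma 2 is of the interdiction type. We claim no novelty for its proof, which follows [11] in using Subset-Sum-Interval and a Sidon-type encoding of Vertex Cover. The new step is to simulate interdiction with a donor who can only make projects cheaper and who may split her budget arbitrarily.

## 2. Notation and Definitions

Let $I$ be a set of $n$ projects. Project $i$ has a positive integer cost $c_i$ and non-negative integer profits $w_i$ for the donor and $v_i$ for the recipient. The budgets $B_d$ and $B_r$ are non-negative integers. For a vector $u$ and a set $T$, we write $u(T)=\sum_{i\in T}u_i$.

We measure subsidies in money, so our $\sigma_i$ is the quantity $c_iy_i$ of [2]. The valid subsidies form the set

$$Y=\{\sigma\in\mathbb R^I:\ 0\le\sigma\le c,\ \ \sigma(I)\le B_d\}.$$

After choosing $T\subseteq I$, the recipient is left with

$$r(T,\sigma)=B_r-c(T)+\sigma(T)\le B_r .$$

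The set $T$ is *affordable* if $r(T,\sigma)\ge0$. The remainder goes to the external project, and the recipient earns

$$f(T,\sigma)=v(T)+g(r(T,\sigma)).\tag{2}$$

In [2], the external project has profit $v_0$ and cost $c_0$, which gives $g(r)=v_0\min\{1,r/c_0\}$. The case of no external project is $g\equiv0$. We call $c_0\ge B_r$ the *cost assumption*; it is assumption (11) of [2].

Our hardness results hold in this original model. Our upper bounds allow any non-decreasing concave piecewise linear $g$ with $g(0)=0$. Such a function is given by its rational values at rational breakpoints $0=b_0<\dots<b_L$, and it is constant after $b_L$. Let $g_l$ be the affine function that agrees with $g$ on $[b_{l-1},b_l]$, and let $g_{L+1}\equiv g(b_L)$. By concavity, $g=\min_{1\le l\le L+1}g_l$ on $[0,\infty)$.

Let $P(\sigma)$ be the family of affordable sets that maximise (2). A pair $(\sigma,S)$ is *bi-level feasible* if $\sigma\in Y$ and $S\in P(\sigma)$, and we then call $S$ *inducible*. DR-BKP asks for

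$$\mathrm{OPT}=\max\{w(S):\ \sigma\in Y,\ S\in P(\sigma)\}.\tag{3}$$

An algorithm has *ratio* $\alpha$ if it always returns a bi-level feasible pair with $w(S)\ge\mathrm{OPT}/\alpha$. The proof of [2, Theorem 2] already excludes every finite ratio in polynomial time, unless P = NP. We therefore consider pseudo-polynomial algorithms and *oracle algorithms*, which run in polynomial time with an NP oracle. The latter may solve polynomially many mixed integer linear programs of polynomial size. An oracle algorithm for a $\Sigma_2^p$-hard problem would give $\Sigma_2^p=\Delta_2^p$ and collapse the polynomial hierarchy.

## 3. Properties and complexity

Each competing set must be either unaffordable or unattractive to the recipient. We first show that this disjunction becomes a single linear inequality once the recipient's optimal value is confined to a suitable interval.

Let $V$ be the number of distinct values $v(T)$, so that $V\le\min\{2^n,v(I)+1\}$. Call the numbers $v(T)+g(b_l)$, for $T\subseteq I$ and $0\le l\le L$, *critical*. List them as $0=z_1<\dots<z_\Lambda$, where $\Lambda\le(L+1)V$, and put $z_{\Lambda+1}=z_\Lambda+1$.

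**Lemma 1.** *Let $\sigma\in Y$ and $z_k\le z<z_{k+1}$. Every affordable set $T$ satisfies $f(T,\sigma)\le z$ if and only if*

$$r(T,\sigma)<0\quad\text{whenever } v(T)>z_k,\tag{4}$$

*and, for $1\le l\le L$,*

$$v(T)+g_l(r(T,\sigma))\le z\quad\text{whenever } v(T)+g(b_{l-1})\le z_k<v(T)+g(b_l).\tag{5}$$

*Proof.* A critical number is at most $z$ exactly when it is at most $z_k$. Fix $T$ and write $r=r(T,\sigma)$. We must express the condition "$r<0$ or $v(T)+g(r)\le z$".

If $v(T)>z_k$, the second alternative is impossible, and we obtain (4). If $v(T)+g(b_L)\le z_k$, the condition always holds.

Otherwise there is a unique $l$ as in (5), and $g(b_{l-1})\le z-v(T)<g(b_l)$. The slope of $g_l$ is positive, so $g_l(r^*)=z-v(T)$ for a unique $r^*\in[b_{l-1},b_l)$. The function $g$ is non-decreasing, and it is strictly increasing on $[b_{l-1},b_l]$. Since $r^*\ge0$, the condition is equivalent to $r\le r^*$, which is (5). □

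For $S\subseteq I$ and $1\le k\le\Lambda$, consider the following linear program in $(\sigma,z,\epsilon)$.

Problem LP$(S,k)$:

$$\begin{aligned}
\text{maximize}\quad&\epsilon\\
\text{subject to}\quad&\sigma\in Y,\quad 0\le\epsilon\le1,\quad z_k\le z\le z_{k+1}-\epsilon,&&\text{(6a)}\\
&r(S,\sigma)\ge0,\quad z\le v(S)+g_l(r(S,\sigma))\quad(1\le l\le L+1),&&\text{(6b)}\\
&r(T,\sigma)\le-\epsilon\quad\text{for all }T\text{ with }v(T)>z_k,&&\text{(6c)}\\
&\text{all inequalities (5)}.&&\text{(6d)}
\end{aligned}$$

**Proposition 1.** *A set $S$ is inducible if and only if some LP$(S,k)$ has a feasible point with $\epsilon>0$. Every such point satisfies $S\in P(\sigma)$. Moreover, every inducible set is induced by a rational subsidy of polynomial encoding length.*

*Proof.* Take a feasible point with $\epsilon>0$. By Lemma 1, no affordable set earns more than $z$. By (6b), $S$ is affordable and earns at least $z$. Hence $S\in P(\sigma)$.

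Conversely, let $\sigma\in Y$, $S\in P(\sigma)$ and $z=f(S,\sigma)$. Since $0\le z\le z_\Lambda$, we have $z_k\le z<z_{k+1}$ for some $k$. Constraint (6b) holds, and Lemma 1 gives (4) and (5). There are finitely many strict inequalities, so a small $\epsilon>0$ completes a feasible point.

The feasible region is bounded, and each of its inequalities has polynomial encoding length. If a polytope in $\mathbb R^d$ is defined by inequalities of length at most $\varphi$, its vertices have length at most $4d^2\varphi$, however many inequalities there are [16, Theorem 10.2]. An optimal vertex gives the last assertion. □

We will use the standard knapsack dynamic program, which we call the *profit table*. Given a rational $\sigma$, it processes the projects one at a time. For each attained value of $v(T)$, it keeps one set with the largest $r(T,\sigma)$. It stores at most $V$ sets at each stage, so its running time is $V$ times a polynomial. Since $g$ is non-decreasing, the table determines the recipient's optimal value.

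### 3.1. Complexity of the DR-BKP

**Definition 1.** *The problem D-DR-BKP takes an instance of DR-BKP and an integer $W$, and asks whether $\mathrm{OPT}\ge W$.*

**Proposition 2.** *D-DR-BKP is in $\Sigma_2^p$. If $v$ is encoded in unary, it is in NP.*

*Proof.* By Proposition 1, we can guess a valid subsidy $\sigma$ of polynomial length and an affordable set $S$ with $w(S)\ge W$. It remains to check that $f(T,\sigma)\le f(S,\sigma)$ for all affordable $T$. This takes one universal quantifier. If $v$ is unary, the profit table performs the check in polynomial time. □

All our lower bounds start from the following problem.

**Definition 2.** *An instance of BLOCKING consists of positive integers $s_j$ $(j\in J)$, $t_1$ and $t_2$. A blocker is a set $X\subseteq J$ such that $s(X)=t_1$ and no subset of $J\setminus X$ has sum $t_2$. The question is whether a blocker exists.*

**Lemma 2.** *BLOCKING is $\Sigma_2^p$-hard and strongly NP-hard.*

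*Proof.* We describe the items and the two targets by integer vectors whose last non-zero coordinate is positive. Let $M$ be one more than the sum of the absolute values of all their entries, and replace each vector $u$ by $\sum_hu_hM^{h-1}$. The resulting integers are positive. The difference between a sum of distinct items and a target has all entries smaller than $M$ in absolute value, so it is mapped to zero only if it is zero. The encoding therefore preserves the equations in Definition 2.

*$\Sigma_2^p$-hardness.* In Subset-Sum-Interval, we are given positive integers $q_1,\dots,q_\kappa$, $R$ and $\ell\le\kappa$. We ask whether some integer in $[R,R+2^\ell)$ is not a subset sum of the $q_j$. This problem is $\Sigma_2^p$-complete [17].

Use unit vectors $e_0,e_1,\dots,e_\ell,e',e''$, in this order. For $1\le i\le\ell$, $1\le j\le\kappa$ and $b\in\{0,1\}$, create the items

$$A_{i,b}=e_i-b2^{i-1}e_0,\qquad A'_{i,b}=e'+b2^{i-1}e_0,\qquad C_{j,b}=e''+bq_je_0 .$$

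The targets are

$$t_1=\sum_{i=1}^\ell e_i+\ell e',\qquad t_2=\sum_{i=1}^\ell e_i+\kappa e''+Re_0 .$$

A set with sum $t_1$ contains no $C$-item and exactly one of $A_{i,0},A_{i,1}$ for each $i$. Every such choice can be completed to sum $t_1$ by the matching $A'$-items. Let $A_{i,x_i}$, for $1\le i\le\ell$, be the $A$-items left over.

A disjoint set with sum $t_2$ must consist of these items and exactly $\kappa$ of the $C$-items. The items $C_{j,0}$ allow any subset of the items $C_{j,1}$ to be padded to this cardinality. Such a set therefore exists exactly when $R+\sum_ix_i2^{i-1}$ is a subset sum of the $q_j$. Hence a blocker exists exactly for YES instances.

*Strong NP-hardness.* Take an instance of the NP-complete problem Vertex Cover [18], with vertices $1,\dots,\nu$, edge set $E$ and bound $1\le h\le\nu$. For each vertex $x$, create a vertex item $(x,x^2,1,0,0)$ and a companion $(-x,-x^2,0,1,0)$. For each edge $\{x,y\}$, create the item $(-x-y,-x^2-y^2,0,0,1)$. Let

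$$t_1=(0,0,h,h,0),\qquad t_2=(0,0,2,0,1).$$

A set with sum $t_1$ contains exactly $h$ vertex items and no edge item. Any $h$ vertex items can be completed to such a set by their companions.

A set with sum $t_2$ consists of two vertex items and one edge item. Two numbers are determined by their sum and the sum of their squares, so these sets are exactly the edges together with their endpoints. A blocker therefore exists exactly when some $h$ vertices cover all edges. The dimension is five, so the encoded integers are polynomially bounded. Note also that $|J|=2\nu+|E|$. □

Fix a BLOCKING instance and an integer $m\ge2$. Put

$$H=s(J)+1,\qquad D=H+t_1+t_2,\qquad K=(m-1)D+H+t_1 .$$

Extend $J$ to $J^+=J\cup\{p_1,\dots,p_m,a\}$, with sizes

$$s_{p_1}=H,\qquad s_{p_2}=\dots=s_{p_m}=D,\qquad s_a=K-D\ge2 .$$

**Lemma 3.** *The sets $T\subseteq J^+$ with $s(T)=K$ are exactly*

- *the target sets $\{p_1,\dots,p_m\}\cup X$, where $X\subseteq J$ and $s(X)=t_1$;*
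- *the rival sets $\{a,p_i\}$, where $i\ge2$, and $\{a,p_1\}\cup Z$, where $Z\subseteq J$ and $s(Z)=t_1+t_2$.*

*No rival set contains a blocker. If there is no blocker, every target set is contained in the union of $m$ rival sets.*

*Proof.* Let $s(T)=K$, and suppose first that $a\notin T$. If $T$ omitted some $p_i$, its size would be at most $(m-1)D+s(J)<K$. Hence $T$ is a target set.

If $a\in T$, the rest of $T$ has size $D$. It is either a single $p_i$ with $i\ge2$, or it contains no such item. In the latter case it contains $p_1$, because $s(J)<D$. Hence $T$ is a rival set. Conversely, all the listed sets have size $K$.

If $X\subseteq Z$, $s(X)=t_1$ and $s(Z)=t_1+t_2$, then $Z\setminus X$ shows that $X$ is not a blocker. Finally, if the set $X$ of a target set is not a blocker, it extends to such a set $Z$. The rival sets $\{a,p_1\}\cup Z$ and $\{a,p_2\},\dots,\{a,p_m\}$ then cover the target set. □

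In the next construction, a target set needs $m$ units of subsidy. A rival set needs only one unit, and the recipient prefers it. The donor must therefore place $m$ units on a target set while keeping every rival set below one.

**Theorem 1.** *Given a BLOCKING instance and integers $2\le m\le\beta$, one can construct $|J|+m+2$ projects and a budget $B_r$ with the following properties.*

1. *Exactly $m$ projects have $w_i=1$, and the others have $w_i=0$.*
2. *All projects but one have $v_i=c_i$.*
3. *For every $B_d$ with $m\le B_d\le\beta$ and every $g$ with $g(B_r)<1$, we have $\mathrm{OPT}=m$ if a blocker exists, and $\mathrm{OPT}\le1$ otherwise.*

*The construction takes time polynomial in the input length, $m$ and $\log\beta$. Its numbers are bounded by a polynomial in $m$, $\beta$ and $s(J)+t_1+t_2$.*

*Proof.* Let $I=J^+\cup\{o\}$, $N=\beta+2$ and $B_r=NK-m$. Set

$$c_i=v_i=Ns_i\quad(i\in J^+\setminus\{a\}),$$

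$$c_a=Ns_a-(m-1),\qquad v_a=Ns_a+1,\qquad c_o=v_o=B_r .$$

The donor's profit is $1$ on $p_1,\dots,p_m$ and $0$ elsewhere. Only the third property needs proof.

We first identify the possible responses to a valid subsidy. An affordable set costs at most $B_r+\beta$. Every project other than $o$ costs more than $\beta$, so the only affordable set containing $o$ is $\{o\}$. This set is always affordable and earns at least $B_r$.

Now let $T\subseteq J^+$. If $s(T)\ge K+1$, then $c(T)\ge B_r+N+1$, so $T$ is unaffordable. If $s(T)\le K-1$, then $v(T)\le NK-N+1\le B_r-1$. The external project adds less than $1$, so $T$ is not optimal. By Lemma 3, every member of $P(\sigma)$ appears in the following table.

| Set | Cost | Recipient's project profit | Donor's profit |
|---|---|---|---|
| $\{o\}$ | $B_r$ | $B_r$ | $0$ |
| target set | $B_r+m$ | $B_r+m$ | $m$ |
| rival set | $B_r+1$ | $B_r+m+1$ | $1$ |

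As $g(B_r)<1$, the recipient strictly prefers an affordable set in a lower row to one in a higher row.

Suppose that $X$ is a blocker, and let $\mu=|X|\ge1$. Define

$$\sigma_j=\frac{\mu+1}{\mu^2}\quad(j\in X),\qquad\sigma_{p_i}=1-\frac1{(m-1)\mu}\quad(2\le i\le m),$$

with all other entries zero. Each entry lies in $[0,2]$, and the entries sum to $m$, so $\sigma\in Y$. The target set $S=\{p_1,\dots,p_m\}\cup X$ receives all $m$ units and is affordable.

A rival set $\{a,p_i\}$ receives less than $1$. By Lemma 3, a rival set $\{a,p_1\}\cup Z$ omits an element of $X$, so it receives at most $(\mu-1)(\mu+1)/\mu^2<1$. No rival set is affordable. Hence $S\in P(\sigma)$ and $\mathrm{OPT}=m$.

Suppose instead that there is no blocker, and let $\sigma\in Y$ be arbitrary. If a target set $S$ is affordable, then $\sigma(S)\ge m$. One of the $m$ rival sets covering $S$ then receives at least $1$. That set is affordable and strictly preferred to $S$. So no target set is inducible, and $\mathrm{OPT}\le1$. □

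**Corollary 1.** *D-DR-BKP is $\Sigma_2^p$-complete, and it is NP-complete under unary encoding. Both statements hold when $m=B_d=2$ and $v_i=c_i$ for all projects but one. They hold with no external project, and also with $v_0>0$ under the cost assumption.*

*Proof.* Combine Proposition 2, Lemma 2 and Theorem 1 with $m=\beta=W=2$. Take either $g\equiv0$ or $(v_0,c_0)=(1,2B_r)$. □

**Corollary 2.** *Fix integers $m,B_d\ge2$ and constants $\lambda\ge1$ and $0<\eta<1$. Consider the following guarantees for instances with no external project:*

- *(a) a ratio smaller than $\min\{m,B_d\}$ on instances with these values of $m$ and $B_d$;*
- *(b) ratio $(1-\eta)n$ on all instances with sufficiently many projects.*

*A pseudo-polynomial algorithm with either guarantee implies P = NP. An oracle algorithm with either guarantee implies $\Sigma_2^p=\Delta_2^p$. This remains true if the algorithm may spend $\lambda B_d$ and is compared with the optimum for budget $B_d$.*

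*Proof.* For (a), apply Theorem 1 with $m'=\min\{m,B_d\}$ in place of $m$ and with $\beta=\lceil\lambda B_d\rceil$. Add $m-m'$ projects with $w_i=1$ and $c_i=v_i=B_r+\beta+1$. These belong to no affordable set.

For (b), apply Theorem 1 with $m=B_d=\lceil(|J|+2)/\eta\rceil+n_0$ and $\beta=\lceil\lambda m\rceil$, where the guarantee holds for $n\ge n_0$. Then $(1-\eta)n<m$.

In both cases, the algorithm returns donor profit greater than $1$ if a blocker exists. Otherwise, no subsidy of total at most $\beta$ induces profit greater than $1$. The algorithm thus decides BLOCKING, and Lemma 2 applies. □

The experiments in [2] found instances harder when the two players value the projects differently. With an external project, worst-case hardness requires no such disagreement.

**Theorem 2.** *D-DR-BKP is $\Sigma_2^p$-complete, and NP-complete under unary encoding, even when $w=v$, $B_d=1$ and $c_0=B_r$.*

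*Proof.* Use $I=J^+$, built with the two special projects $p_1,p_2$. Let $\mu=|J|$ and $\rho=2\mu+1$. Set

$$c_i=2s_i,\quad w_i=v_i=4\rho s_i\quad(i\ne a),\qquad c_a=2s_a-1,\quad w_a=v_a=4\rho s_a-\mu .$$

Let $B_d=1$, $B_r=c_0=2K-1$, $v_0=\rho c_0$ and $W=4\rho K$. Then $g(r)=\rho r$ on $[0,B_r]$.

An affordable set $T$ costs at most $2K$, so $s(T)\le K$. It also satisfies $r(T,\sigma)\le2(K-s(T))+1$. If $s(T)<K$, this gives

$$f(T,\sigma)\le W-2\rho(K-s(T))+\rho<W .$$

A target set $S$ is affordable exactly when $\sigma(S)=1$, and it then earns $W$. A rival set $T$ is always affordable and earns $W-\mu+\rho\sigma(T)$. Among affordable sets, only target sets have donor profit at least $W$. Therefore $\mathrm{OPT}\ge W$ exactly when some valid subsidy gives $1$ to a target set and at most $\mu/\rho$ to every rival set.

If there is no blocker, two rival sets cover each target set. Since $2\mu/\rho<1$, no such subsidy exists.

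If $X$ is a blocker, give $\mu/\rho$ to $p_2$ and spread $(\mu+1)/\rho$ evenly over $X$. The target set $\{p_1,p_2\}\cup X$ receives $1$, and the rival set $\{a,p_2\}$ receives $\mu/\rho$. Every other rival set omits $p_2$ and an element of $X$, so it receives at most

$$\frac{\mu+1}{\rho}\Big(1-\frac1{|X|}\Big)\le\frac{\mu+1}{\rho}\Big(1-\frac1\mu\Big)<\frac\mu\rho .$$

The numbers grow only polynomially, so Lemma 2 and Proposition 2 complete the proof. □

## 4. Enumeration Algorithm

The existence proof in [2, Proposition 1] orders the project sets by donor profit and takes the first inducible one. Proposition 1 above supplies an exact test for inducibility, which turns that argument into an algorithm. The margin $\epsilon$ is now a variable to be maximised, so no threshold has to be chosen in advance.

**Algorithm 1: Exact enumeration for DR-BKP**

1. Compute the critical numbers $z_1,\dots,z_\Lambda$.
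2. Consider the sets $S\subseteq I$ in non-increasing order of $w(S)$.
3. For the current $S$, solve LP$(S,k)$ for $k=1,\dots,\Lambda$.
4. At the first optimal solution with $\epsilon>0$, return $(\sigma,S)$.

**Theorem 3.** *For every $g$ allowed in Section 2, Algorithm 1 returns an exactly bi-level feasible and optimal pair. Its running time is $2^nV^2$ times a polynomial in the input length. Under ETH, no algorithm solves DR-BKP in time $2^{o(n)}$ times a polynomial in the unary input length.*

*Proof.* Some set is inducible, since $P(0)$ is non-empty. By Proposition 1, the algorithm stops at an inducible set of largest donor profit and returns a subsidy that induces it.

For the running time, we use the equivalence of separation and optimisation [19, Theorem 6.4.9]. Suppose a polytope in $\mathbb R^d$ is defined by inequalities of encoding length at most $\varphi$. Then one can maximise a linear function over it exactly, or detect that it is empty, using a separation routine. The number of steps and calls is polynomial in $d$, $\varphi$ and the length of the objective.

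To separate a rational point from LP$(S,k)$, first check (6a) and (6b) directly. The inequality that (6c) or (6d) assigns to a set $T$, if any, is an upper bound on $r(T,\sigma)$. This bound depends on $T$ only through $v(T)$. It therefore suffices to check the sets in the profit table. Each linear program is thus solved in time $V$ times a polynomial, and there are at most $2^n(L+1)V$ programs.

Under ETH, Vertex Cover has no $2^{o(\nu+|E|)}$ algorithm. This follows from the sparsification lemma [20] and the standard reduction from 3-SAT. Lemma 2 and Theorem 1, with $m=\beta=2$, turn a Vertex Cover instance into one with $2\nu+|E|+4$ projects and polynomially bounded numbers. This proves the last assertion. □

## 5. Approximation Algorithm

We now match the lower bounds of Corollary 2. Let $z^0$ be the recipient's optimal value with no subsidy. Let $\sigma^i$ be the subsidy that gives $\min\{c_i,B_d\}$ to project $i$ and nothing to the others.

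**Lemma 4.** *Suppose that some $\sigma\in Y$ makes $S$ affordable with $f(S,\sigma)\ge z^0$. Then, for every $i\in S$, some set in $P(\sigma^i)$ contains $i$.*

*Proof.* If $c_i\le B_d$, project $i$ is free under $\sigma^i$, and adding it to an optimal set gives an optimal set.

Otherwise $\sigma^i(S)=B_d\ge\sigma(S)$. Under $\sigma^i$, the set $S$ is then affordable and earns at least $z^0$. An affordable set without $i$ receives no subsidy and earns at most $z^0$. If such a set is optimal, so is $S$. □

**Algorithm 2: Approximation for DR-BKP**

1. Start with the candidate subsidies $0$ and $\sigma^i$ for $i\in I$.
2. If $g\equiv0$, find a set $S^*$ that attains
$$U=\max\{w(S):\ c(S)\le B_r+B_d,\ \ v(S)\ge z^0\},\tag{7}$$
and put $\Delta=c(S^*)-B_r$. If $\Delta>0$ and $U>0$, define subsidies supported on $S^*$ by
$$\tau_i=\Delta c_i/c(S^*),\qquad\pi_i=\Delta w_i/U\qquad(i\in S^*).$$
Add each of them to the candidates if it lies in $Y$.
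3. For each candidate $\sigma$, find a set in $P(\sigma)$ of largest donor profit. Return the best pair found.

**Theorem 4.** *Algorithm 2 can be implemented as a pseudo-polynomial algorithm and as an oracle algorithm. It has the following guarantees.*

- *(a) For every $g$ allowed in Section 2, it has ratio $\max\{1,m\}$.*
- *(b) If $g\equiv0$, it also has ratio $\max\{1,B_d\}$.*
- *(c) If $g\equiv0$ and $v=c$, it is exact.*

*Proof.* For the pseudo-polynomial implementation, index the profit table by the pairs $(v(T),w(T))$. This table solves Step 3 for any candidate. With $\sigma=0$, it also gives $z^0$ and $S^*$.

For the oracle implementation, note that the values $f(T,\sigma)$ for a fixed candidate have a common denominator of polynomial length. Binary search with an NP oracle finds the recipient's optimal value, and then the largest donor profit among the optimal sets. Fixing one project at a time recovers such a set. Problem (7) is solved in the same way.

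For the guarantees, we may assume $\mathrm{OPT}>0$. Let $(\sigma,S)$ be an optimal pair. A subsidy keeps every affordable set affordable and does not lower its value, so $f(S,\sigma)\ge z^0$.

(a) Some $i\in S$ has $w_i\ge\mathrm{OPT}/m$. By Lemma 4, the candidate $\sigma^i$ earns the donor at least $w_i$.

(b) The set $S$ is feasible in (7), so $U\ge\mathrm{OPT}$. If $\Delta\le0$, then $S^*\in P(0)$ and the algorithm is exact. Assume therefore that $1\le\Delta\le B_d$.

The subsidy $\tau$ is valid and makes $S^*$ affordable, so Lemma 4 applies to $S^*$. If some $i\in S^*$ has $w_i\ge U/\Delta$, the candidate $\sigma^i$ earns at least $U/\Delta$.

Otherwise $\pi_i<1\le c_i$ for all $i\in S^*$. Then $\pi$ is valid and makes $S^*$ affordable. If $S^*\in P(\pi)$, the donor earns $U$. If not, every $T\in P(\pi)$ has $v(T)>v(S^*)\ge z^0$. Such a set is unaffordable without subsidy, so $c(T)\ge B_r+1$ by integrality. Hence

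$$1\le\pi(T)=\frac{\Delta}{U}\,w(T\cap S^*).$$

In every case the donor earns at least $U/\Delta\ge\mathrm{OPT}/B_d$.

(c) As in (b), we may assume $\Delta\ge1$. Under $\tau$, every affordable set $T$ satisfies $v(T)=c(T)\le B_r+\Delta=v(S^*)$. So $S^*\in P(\tau)$, and the donor earns $U\ge\mathrm{OPT}$. □

## 6. Conclusion

We have settled the two complexity questions of [2]: the decision version of DR-BKP is $\Sigma_2^p$-complete in binary and NP-complete in unary. Under standard complexity assumptions, neither small numbers nor polynomially many solver calls give a worst-case ratio better than $m$, which is attained by subsidising the best single project. With no external project and $m,B_d\ge2$, the exact threshold is $\min\{m,B_d\}$. We have also given an exact algorithm that dispenses with the cost assumption and the numerical tolerance, and that covers non-decreasing concave piecewise linear external profits.

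Several questions remain. Theorem 3 is a worst-case bound, and we have not tested Algorithm 1 computationally or determined the best base of its exponential. Theorem 2 concerns exact solutions only, so better ratios may be possible when $w=v$. The extension proposed in [2], in which the subsidies enter the donor's objective, is not covered by our results.
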